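# The Worst-Case Gain of Local Descent over Blind Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much local descent gains over blind search when nothing is assumed about the distribution of costs. Let $p>0$ be the probability that a random point meets a target cost. On every Boolean problem in which each variable interacts with at most $\Delta$ others, one random descent meets the target with probability at least $p^{\Delta/(\Delta+1)}$. This holds for every target, and the exponent is exact.

Secondly, consider any symmetric travelling salesman instance with $n$ cities, where $n$ is large and $p\le e^{-\ln^2 n}$. Random 2-opt descent multiplies the chance of success by at least $\exp(c\ln^2(1/p)/(n\ln^2 n))$, for an absolute constant $c>0$. For $p\le n^{-n/15}$, a matching example shows that the worst-case factor is $e^{\Theta(n)}$.

Finally, for fixed $\varepsilon>0$ and $p\le \exp(-n^{\varepsilon})$, one step in a larger neighbourhood raises the chance of success to $p^{O(\ln\ln n/\ln n)}$. This step reads the edge weights and takes expected polynomial time.

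## 1 Introduction

### 1.1 Local descent and blind search

Local descent starts at a random point, proposes random neighbours, and accepts those that lower the cost. Blind search evaluates independent random points. Wallace (2024) asks when descent with restarts reaches a target cost $t$ in fewer expected steps than blind search, and calls it *beneficial* when it does. His two running examples are variable flips for MAX-2-SAT and 2-opt for the travelling salesman problem (TSP).

His answer is given in a model of cost levels, in which the next move depends only on the current cost. It assumes monotonicity conditions on neighbours' costs, and its most general theorem takes neighbourhoods large enough that descent never sticks. On an actual instance, the points that descent reaches need not be typical of their cost level, and many are local optima.

We analyse the actual process on both examples, with arbitrary weights. Write $blind(t)$ for the expected number of steps of blind search.

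1. **Boolean problems.** If each variable interacts with at most $\Delta$ others, descent with restarts needs $O(n\ln n)\cdot blind(t)^{\Delta/(\Delta+1)}$ expected steps for every attainable target. The exponent cannot be lowered (Theorems 3 and 4).
2. **2-opt.** On every large symmetric instance, random 2-opt descent with restarts is beneficial once $\ln blind(t)\ge C\sqrt n\ln^{3/2}n$. For $blind(t)\ge n^{n/15}$, its worst-case advantage is a factor $e^{\Theta(n)}$ (Theorems 8 and 9). With city exchanges, or with nested 2-opt moves, $\ln blind(t)\ge C\ln^2 n$ suffices (Theorem 7).
3. **A larger neighbourhood.** For fixed $\varepsilon>0$, on every large TSP instance, a target with $\ln blind(t)\ge n^\varepsilon$ can be reached in expected time $n^{O(1)}blind(t)^{O(\ln\ln n/\ln n)}$ (Theorem 11).

Thus descent always saves a fixed power of $blind(t)$ on sparse Boolean problems, up to a polynomial factor. On the TSP, random 2-opt cannot guarantee such a saving, but a larger neighbourhood saves almost the whole exponent for rare targets.

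### 1.2 Structure of the paper

Section 2 reviews related work. Section 3 gives the property on which the positive results rest. Section 4 treats Boolean problems, Section 5 the TSP, and Section 6 the larger neighbourhood. Section 7 concludes. The longer proofs of lemmas are in the appendix.

## 2 Related Work

### 2.1 Cost function and locality

Without a restriction on the cost function, no search method has an average advantage (Wolpert and Macready, 1997). Streeter (2003) shows that a bound on cost differences between neighbours escapes this conclusion. Wallace and Aleti (2020) and Wallace (2024) express locality through the probabilities of neighbours' costs. Here we use only the fact that a move changes few terms of a sum.

Domination analysis also ranks a solution against the whole search space (Glover and Punnen, 1997). Grover (1992) shows that local optima of several problems are no worse than average. Punnen, Margot and Kabadi (2003) prove that 2-opt matches or beats at least $(n-2)!/2$ tours. Kühn, Osthus and Patel (2014) match or beat all but a fraction $n^{-1/29}$ of tours when the weights are 0 or 1. These guarantees are deterministic, but blind search attains such ranks with polynomially many samples. Our interest is in targets beyond that range.

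### 2.2 Local descent

Descent can be exponentially long, even when each variable occurs in few constraints (Heimann, Hoang and Hougardy, 2026). The runs that we use for restarts stop after $O(n\ln n)$ steps.

Exponential savings over enumeration are known for satisfiability (Paturi, Pudlák and Zane, 1997; Schöning, 1999). Le Gall and Tamaki (2026) obtain savings for classes of constraint optimisation problems by sampling good points and searching around them. Those algorithms are designed for exact solution. Theorem 3 concerns ordinary descent and holds at every target. Its proof combines Shearer's inequality (Chung et al., 1986) with the familiar random-order proof of the Caro–Wei bound. Paturi, Pudlák and Zane use a random order in a similar way.

Lemma 5 adapts the entropy method that Morris (2009) developed for card shuffling. The nested 2-opt moves of Theorem 7 also appear in Gutin and Patel (2014).

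Section 6 builds on assignment neighbourhoods (see Gutin, 1999), on patching (Karp, 1979), and on dynamic programming for disjoint paths in acyclic graphs (Fortune, Hopcroft and Wyllie, 1980). A recent preprint (arXiv:2612.29550) reports an exact TSP algorithm with running time $2^{o(n)}$. That is faster than Theorem 11 for the very rarest targets, whereas our bound scales with $blind(t)$.

## 3 A property that makes local descent beneficial

### 3.1 Definitions

We minimise a cost $f$ on a finite search space.

- $A$ is the set of points with cost at most $t$. We assume it is not empty.
- $p$ is the probability that a uniform point lies in $A$, so $blind(t)=1/p$. We write $L=\ln(1/p)$.
- A *step* proposes a neighbour and accepts it if it strictly lowers the cost. Unless stated otherwise, the neighbour is uniformly random.
- A *run* starts at a uniform point and makes $T$ steps. It ends in $A$ with probability $q_T$. This is nondecreasing in $T$, with limit $q_\infty$.
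- The *gain* of the run is $q_T/p$.

Repeated runs reach $A$ in at most $(T+1)/q_T$ expected evaluations. Descent is therefore beneficial whenever its gain exceeds $T+1$.

The letters $c$ and $C$ denote positive absolute constants, and $H$ denotes entropy in natural logarithms.

### 3.2 Covering a summary

A *summary* is any function $\phi$ on the search space.

**Definition 1.** A run from $x$ *covers* $\phi$ if its final cost is at most $f(y)$ for every $y$ with $\phi(y)=\phi(x)$.

The run need not visit any of these points. Let $x$ be uniform on the search space and $x^*$ uniform on $A$. Write $D(\phi)$ for the relative entropy of the law of $\phi(x^*)$ with respect to that of $\phi(x)$. The identity summary has $D=L$, and taking a function of a summary cannot increase $D$.

**Lemma 1.** *Assuming that $\phi$ is a random summary independent of $x$, it follows that*
$$\Pr\big(\phi(x)\in\phi(A)\big)\ge \exp(-\mathbb E D(\phi)).$$
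*A run that covers $\phi$ reaches $A$ with at least this probability.*

*Proof.* For fixed $\phi$, the law of $\phi(x^*)$ is supported on $\phi(A)$. The log-sum inequality gives $D(\phi)\ge-\ln\Pr(\phi(x)\in\phi(A))$. Now apply Jensen's inequality. ∎

We use Shearer's inequality in the following form.

**Lemma 2.** *Let $y$ be a random point of a finite product $X_1\times\dots\times X_k$, and put $D_i=\ln|X_i|-H(y_i\mid y_{<i})$. The $D_i$ are nonnegative and sum to the relative entropy of $y$ from uniform. For any set $J$, the relative entropy of $(y_i)_{i\in J}$ from uniform is at most $\sum_{i\in J}D_i$.*

*Proof.* Apply the chain rule to the coordinates in $J$. Conditioning on the other earlier coordinates as well can only lower each entropy. ∎

## 4 Probability of reaching the target on Boolean problems

### 4.1 Proof that local descent is beneficial

Let $f$ be a sum of arbitrary real-valued terms on $\{0,1\}^n$. Two variables *interact* if they occur in a common term. A neighbour is obtained by flipping one variable.

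**Theorem 3 (Power law).** *Assuming that each variable interacts with at most $\Delta<n$ others, it follows for every target that*
$$q_T\ge p^{1-\gamma},\qquad \gamma=\frac{1-e^{-T(\Delta+1)/n}}{\Delta+1}.$$
*In particular $q_\infty\ge p^{\Delta/(\Delta+1)}$. Restarting every $\lceil n\ln n\rceil$ steps takes at most $2(n\ln n+2)\,blind(t)^{\Delta/(\Delta+1)}$ expected evaluations.*

*Proof.* Let $I$ be the set of variables that are proposed during the run before any variable with which they interact. This set is independent of the starting point $x$, and no two of its members interact. Each variable belongs to $I$ with probability at least
$$\sum_{s=0}^{T-1}\frac1n\Big(1-\frac{\Delta+1}{n}\Big)^s\ge\gamma .$$

Let $g_i$ be the decrease in cost from flipping $i$ at $x$, or zero if that flip does not improve. When $i\in I$ is first proposed, nothing in its terms has changed, so this step lowers the cost by $g_i$. No step raises the cost. The final cost is therefore at most $f(x)-\sum_{i\in I}g_i$.

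Since the members of $I$ do not interact, this is the minimum cost among all points agreeing with $x$ outside $I$. So the run covers $\phi(x)=(x_i)_{i\notin I}$. Lemma 2 gives $\mathbb ED(\phi)\le(1-\gamma)L$, and Lemma 1 gives the bound on $q_T$.

For $T=\lceil n\ln n\rceil$ we have $\gamma\ge1/(\Delta+1)-1/n$. As $p\ge2^{-n}$, this yields $q_T\ge\frac12p^{\Delta/(\Delta+1)}$. ∎

### 4.2 An example attaining the bound

**Theorem 4.** *For all $\Delta,j\ge1$ with $j(\Delta+1)\le n$, there is such a cost function and a target with $p=2^{-j(\Delta+1)}$ and $q_\infty=p^{\Delta/(\Delta+1)}$.*

*Proof.* Take $j$ disjoint blocks of $\Delta+1$ variables. A block costs 0 if it is all zero, and otherwise costs one more than its number of zeros. Let $t=0$.

A block with two or more ones never loses a one. In a block with exactly one, every flip improves, and the first flip clears the block with probability $1/(\Delta+1)$. Each block thus ends at zero with probability
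$$2^{-(\Delta+1)}\Big(1+\frac{\Delta+1}{\Delta+1}\Big)=2^{-\Delta},$$
independently of the others. ∎

On this example, any scheme that makes at most one descent from each blind sample needs at least $blind(t)^{\Delta/(\Delta+1)}$ samples on average. This includes Wallace's local blind descent, whatever its starting cost.

### 4.3 Calculating the gain for a problem class

Wallace studies MAX-2-SAT with 50 variables, each in four clauses. Here $\Delta\le4$, and $T=20$ gives $\gamma>0.17$. Since $10^{8\times0.17}>21$, descent is beneficial on every instance of this class whenever $blind(t)\ge10^8$.

The method also applies to steepest descent. Colour the variables with $\Delta^2+1$ colours so that variables of one colour have disjoint closed neighbourhoods in the interaction graph. If $g_i>0$, some variable in the closed neighbourhood of $i$ must eventually flip, and the first such flip gains at least $g_i$. So the descent covers the summary that omits any one colour. Choosing the colour at random shows that it succeeds with probability at least $p^{1-1/(\Delta^2+1)}$.

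## 5 Applying the theory to the TSP

### 5.1 Definitions and lemmas

A tour is a sequence $x_1,\dots,x_n$ of the cities, with positions taken modulo $n$. Its cost is $\sum_i w(x_i,x_{i+1})$, for arbitrary real weights. From now on $n$ exceeds a constant that does not depend on the instance.

For a set $M$ of disjoint pairs of positions, let $\phi_M(x)$ record the unordered pair of cities at each pair in $M$, and the city at every other position.

**Lemma 5 (Exchanges).** *Assuming:*

- *$L\ge\ln^2n$;*
- *$M$ is random, and contains each pair of positions at cyclic distance greater than 4 with probability at least $\theta/n$;*

*it follows that*
$$\mathbb ED(\phi_M)\le L-c\,\theta L/\ln n .$$

The next lemma relates 2-opt moves to exchanges of cities. Let $w$ be symmetric. A *ladder* consists of two disjoint paths $a_0\dots a_4$ and $b_0\dots b_4$ of a tour, each read in either direction. For $1\le k\le4$, *link* $k$ is the pair of edges $a_{k-1}a_k$ and $b_{k-1}b_k$. *Crossing* it replaces them by $a_{k-1}b_k$ and $b_{k-1}a_k$.

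Let $\sigma^k\in\{-1,0,1\}$ be the sign of the change in total weight from crossing link $k$. Let $\beta$ be the sign of the change in cost from exchanging the cities $a_2$ and $b_2$.

**Lemma 6 (Ladders).** *Consider the eight tours obtained by exchanging $a_k$ with $b_k$ for any subset of $k\in\{1,2,3\}$, keeping the ladder in the same positions. Averaging over these tours,*
$$\mathbb E\Big[\mathbf 1_A\cdot\tfrac14\sum_{k=1}^4\sigma^k\Big]\ \ge\ \tfrac1{48}\,\mathbb E[\mathbf 1_A\,\beta].$$

Both lemmas are proven in the appendix.

### 5.2 Proofs that local descent is beneficial

We begin with two kinds of run that cover a summary directly.

*Exchange descent* proposes to exchange the cities at two random positions.

A *nested scan* picks a random residue $d$ modulo $n$. It lists the pairs $\{i,d-i\}$ of distinct positions as $R_1,\dots,R_m$, in order along the axis of this reflection. For $a=1,\dots,m-1$ it proposes the 2-opt move that reverses the segment bounded by $R_a$ and containing $R_1$.

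**Theorem 7.** *Assuming $L\ge\ln^2n$, it follows that $n$ steps of exchange descent succeed with probability at least $p^{1-c/\ln n}$. If $w$ is symmetric, the same holds for one nested scan.*

*Proof.* For exchange descent, put a proposed pair in $M$ if no earlier proposal used a position equal or adjacent to either of its members. These exchanges have additive effects on the starting tour, and each effect is unchanged at the time it is proposed. As in Theorem 3, the run covers $\phi_M$. Each pair lies in $M$ with probability at least
$$\binom n2^{-1}\sum_{s=0}^{n-1}(1-12/n)^s\ge\frac1{7n}.$$

For the nested scan, take $M=\{R_1,\dots,R_m\}$, which contains each pair with probability $1/n$. Tours with the same $\phi_M$ differ only in which of two pairs of edges joins $R_a$ to $R_{a+1}$, for each $a$. The $a$th proposal changes this choice and no other. So the scan covers $\phi_M$.

In both cases Lemmas 5 and 1 finish the proof. ∎

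Uniformly random 2-opt needs a different argument. A reversal changes which reconnection is offered for many distant pairs of edges, so even moves with no city in common interfere. We deal with this by following the run backwards from its final tour.

**Theorem 8 (Random 2-opt).** *Assuming that $w$ is symmetric and $L\ge\ln^2n$, it follows that random 2-opt descent satisfies*
$$q_n\ \ge\ p\,\exp\Big(\frac{cL^2}{n\ln^2n}\Big).$$

*Proof.* Let each step choose two edges independently and uniformly, doing nothing if they are equal or adjacent. These idle steps can only lower $q_T$. Take $T\le n/72$.

*Reversing the run.* Let $\nu_s$ be the density of the tour after $s$ steps, relative to uniform. Write $z'$ for the tour proposed at $z$. The proposal probabilities are symmetric, so
$$\nu_{s+1}(z)=\mathbb E\big[\mathbf 1_{f(z')\ge f(z)}\,\nu_s(z)+\mathbf 1_{f(z')>f(z)}\,\nu_s(z')\big].$$

Define a backward walk from a uniform tour $z$. At step $s$ it proposes a random 2-opt move, whose change in cost has sign $\sigma_s$. If $\sigma_s=1$ it applies the move on the toss of a fair coin, and otherwise it stays put. Iterating the recurrence from $\nu_0=1$ gives
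$$q_T=\mathbb E\Big[\mathbf 1_A(z)\prod_{s=1}^T(1+\sigma_s)\Big].\tag{1}$$

*Generating the proposals.* At step $s$, choose independent uniform positions $i_s,j_s$ of the original sequence $z$. In the current tour, read five cities $a_0,\dots,a_4$ forwards, with $a_2=z_{i_s}$. Read five cities $b_0,\dots,b_4$ backwards, with $b_2=z_{j_s}$. For a uniform $k\in\{1,2,3,4\}$, propose the move on $a_{k-1}a_k$ and $b_{k-1}b_k$.

These two edges are independent and uniform, as required. The four possible proposals do not depend on which direction is called forwards. When the two paths are disjoint, the move is exactly the crossing of link $k$.

Let $G$ be the event that the $2T$ chosen positions are at pairwise cyclic distance greater than 4. Then
$$\Pr(G)\ge\prod_{a<2T}(1-9a/n)\ge e^{-36T^2/n}.\tag{2}$$

Fix positions satisfying $G$. The windows of five positions around them are disjoint, and each move removes edges only from its own two windows. So the ladder of step $s$ consists of its two windows of $z$. Their relative direction is determined by the positions and by the moves applied earlier. By induction, it depends only on the earlier links, coins and windows.

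*Replacing the factors.* Let $\beta_s$ be the sign of the change in $f(z)$ from exchanging the cities at $i_s$ and $j_s$. We claim that, for the fixed positions,
$$\mathbb E\Big[\mathbf 1_A(z)\prod_s(1+\sigma_s)\Big]\ge\mathbb E\Big[\mathbf 1_A(z)\prod_s(1+\beta_s/48)\Big].\tag{3}$$

Replace the factors in the order $s=T,T-1,\dots,1$. At stage $s$, condition on the earlier links and coins, and on the cities at all positions outside the two windows of step $s$. This fixes every $\sigma_r$ with $r<s$, every $\beta_r$ with $r>s$, and the relative direction of ladder $s$. All the other factors are now nonnegative constants.

Condition further on $a_0,b_0,a_4,b_4$ and on the sets $\{a_k,b_k\}$ for $k=1,2,3$. Eight equally likely tours remain, and Lemma 6 justifies the replacement. This proves (3).

*Applying the exchange lemma.* Put each pair $\{i_s,j_s\}$ in $M$ independently with probability $1/48$. The right side of (3) equals
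$$\mathbb E\Big[\mathbf 1_A(z)\prod_{s:\{i_s,j_s\}\in M}(1+\beta_s)\Big].$$
The exchanges have additive effects. Hence, on each class of tours with the same $\phi_M$, this product has mean one and vanishes except at the cheapest members. The expectation therefore equals $\Pr(\phi_M(z)\in\phi_M(A))$.

Now average over the positions, conditional on $G$. Fix $i,j$ at distance greater than 4, and a step $s$. By rotational symmetry each chosen position is still uniform. So with probability at least $1-36T/n\ge\frac12$, no position of another step lies within distance 4 of $i$ or $j$. Given such other positions, $(i_s,j_s)$ is uniform on a set of at most $n^2$ ordered pairs containing $(i,j)$ and $(j,i)$.

Under $G$, different steps cannot choose the same pair. Therefore $\Pr(\{i,j\}\in M\mid G)\ge T/(48n^2)$. Equations (1)–(3), with Lemmas 5 and 1, give
$$q_T\ge p\exp\Big(\frac{c_1TL}{n\ln n}-\frac{36T^2}{n}\Big)$$
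for an absolute constant $0<c_1\le1$.

Choose $T=\lfloor c_1L/(72\ln n)\rfloor$. This is positive for large $n$, and at most $n/72$ because $L\le n\ln n$. The exponent is then at least $cL^2/(n\ln^2n)$, and $q_n\ge q_T$. ∎

For example, whenever the optimal tour is unique, random 2-opt descent is $e^{\Omega(n)}$ times more likely to find it than a blind sample is.

### 5.3 An example limiting the gain

**Theorem 9.** *For every large $n$ there is a symmetric instance with weights in $\{-1,0,2,3\}$ such that, with the optimal cost as target, $p\le n^{-n/15}$ and random 2-opt descent has $q_\infty\le C^np$.*

*Proof.* Let $r=\lfloor n/14\rfloor$. Split the cities into classes $S,B,N$, with $|S|=2r$ and $|B|=6r$. Let $F$ be one of the $(2r-1)!!$ perfect matchings of $S$. The weights are as follows.

| Edge | in $F$ | other $SS$ | $SN$, $BB$ | $SB$, $BN$, $NN$ |
|---|---|---|---|---|
| Weight | $-1$ | $3$ | $2$ | $0$ |

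A sequence with class pattern $(BSSBN)^r(BN)^{4r}N\cdots N$ has the optimal cost $-r$ if its $SS$ edges form $F$. Conversely, every optimal tour contains $F$. Thus
$$\frac{3^{-n}}{(2r-1)!!}\le p\le\Big(\frac2{n-r}\Big)^r\le n^{-n/15}.\tag{4}$$

Call an edge of the current tour *exposed* if it meets $S$ and has positive weight. Call a proposal *live* if it removes an exposed edge. We need three facts.

(a) A proposal that adds an $SS$ edge and is not live is rejected. Indeed, it either replaces two $SB$ edges by an $SS$ edge and a $BB$ edge, or removes an edge of $F$ and adds none.

(b) From any tour, a uniformly chosen live proposal is accepted with probability at least $1/8$. To see this, take an exposed edge $uv$ with $u\in S$, and orient the tour from $u$ to $v$. At least $2r$ cities $b\in B$ have no tour neighbour in $S$. If $b'$ follows such a city $b$, replacing $uv$ and $bb'$ by $ub$ and $vb'$ lowers the cost. These moves are distinct for distinct exposed edges, and each edge belongs to fewer than $n$ moves. Finally $2r/n\ge1/8$.

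(c) At most $4n$ moves are accepted, since costs are integers between $-n$ and $3n$.

Number the edges that the run *examines*: first the $n$ starting edges, then the two new edges of each live proposal. A *script* is a set of $r$ positive integers. Given a script, we can imitate a run without knowing $F$. An $SS$ edge receives weight $-1$ if the number of its first examination is in the script, and weight 3 otherwise. Proposals of the kind in (a) are rejected outright. Facts (b) and (c) hold for every imitation.

Fix the starting sequence and the positions of all proposals. If the true run for $F$ succeeds, it examines every edge of $F$. The numbers of the first examinations form a script. The imitation of this script coincides with the true run, reaches the script's last number, and identifies $F$. So the number of successful matchings is at most the number of scripts whose imitation reaches their last number.

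In any imitation, (b) shows that $2^{-(\text{accepted moves})}(16/15)^{(\text{live proposals})}$ is a supermartingale. Reaching examination $j$ requires at least $(j-n)/2$ live proposals. By (c), this has probability at most $2^{4n}\lambda^{j-n}$, where $\lambda=\sqrt{15/16}$. Summing over scripts, the expected number of successful matchings is at most
$$2^{4n}\lambda^{-n}\sum_{j_1<\dots<j_r}\lambda^{j_r}=2^{4n}\lambda^{-n}\Big(\frac{\lambda}{1-\lambda}\Big)^r=e^{O(n)}.$$
All matchings give isomorphic instances, so $q_\infty\le e^{O(n)}/(2r-1)!!$. Comparison with (4) proves the theorem. ∎

##  6 Local blind search with a larger neighbourhood

Lemma 1 suggests covering a much coarser summary. Let $\chi_m(x)$ colour each city by its position modulo $m$.

**Lemma 10 (Residues).** *Assuming that $m_1,\dots,m_r$ are pairwise coprime with product $Q\le n$, it follows that*
$$\sum_{j=1}^rD(\chi_{m_j})\le L+Q\ln(n+1).$$

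This is proven in the appendix. The operator below reads the edge weights, which need not be symmetric. Time counts arithmetic operations and comparisons.

**Theorem 11.** *Fix $0<\varepsilon<1$. For all large $n$ there is a randomised operator on tours which never raises the cost and takes expected polynomial time on a uniform tour. For every target with $L\ge n^\varepsilon$, it takes a uniform tour into $A$ with probability at least*
$$p^{\,O_\varepsilon(\ln\ln n/\ln n)}.$$
*Repeating it from fresh blind samples reaches $A$ in expected time $n^{O(1)}blind(t)^{O_\varepsilon(\ln\ln n/\ln n)}$.*

*Proof.* Put $b=\lceil3\log_2n\rceil$ and $r=\lfloor\varepsilon\ln n/(8\ln\ln n)\rfloor$. By Chebyshev's estimates there are $r$ primes between $\ln^3n$ and $2\ln^3n$. Their product is at most $n^{\varepsilon/2}$. Choose one of them, $m$, and an offset $0\le o<m$, uniformly at random.

*The summary.* The *junction* $J_i$ consists of positions $o+im+1,\dots,o+im+4b$. Use junctions $J_0,\dots,J_k$, as many as fit. *Strand* $i$ consists of the positions between $J_{i-1}$ and $J_i$. *Layer* $\ell$ is the set of cities at the $\ell$th positions of the strands. The summary $\phi$ records the layers, and the city at each position outside the strands.

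It is determined by three things: the colouring $\chi_m$, the order within the $4b$ residue classes used by junctions, and the cities at fewer than $2m$ further positions at the two ends.

Given $\chi_m$, a uniform tour orders the residue classes independently, and each class is used by junctions with probability $4b/m$. Lemma 2, applied conditionally, bounds the second contribution by $4bL/m$ on average. The third is at most $2m\ln n$. With Lemma 10 and the chain rule,
$$\mathbb ED(\phi)\le\frac{L+n^{\varepsilon/2}\ln(n+1)}r+O\Big(\frac L{\ln^2n}+\ln^4n\Big)=O_\varepsilon\Big(\frac{L\ln\ln n}{\ln n}\Big).$$
It remains to cover $\phi$.

*Switches.* Split each half of each junction into $b$ vertex-disjoint arcs. For strand $i$, pair the arcs in the second half of $J_{i-1}$ with those in the first half of $J_i$. A *switch* replaces paired arcs $(u,v),(u',v')$ by $(u,v'),(u',v)$. It is *free* if it does not raise the total weight. A strand is *stiff* if none of its $b$ switches is free.

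Exchanging $v$ with $v'$ negates the effect of this switch and affects no other switch. So, in a uniform tour, any $j$ specified strands are all stiff with probability at most $2^{-bj}$.

*Rewiring.* A *rewiring* keeps the arcs lying outside the strands and replaces the strands by $k$ disjoint paths. These paths lead from the last cities of $J_0,\dots,J_{k-1}$ to the first cities of $J_1,\dots,J_k$, visiting the layers in order. If strand $i$ is stiff, the path leaving $J_{i-1}$ must arrive at $J_i$. The other paths may arrive anywhere.

A rewiring is a set of disjoint cycles through all the cities. Every tour with the same summary as $x$ has the same stiff strands, and is a rewiring.

With $j$ stiff strands, dynamic programming over the layers finds a cheapest rewiring in time $n^{2j+O(1)}$. A state lists the $j$ cities of the stiff paths in the current layer. A transition costs the arcs of those paths, plus a minimum-weight assignment between the remaining cities of the two layers. The expected time is polynomial, since
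$$\mathbb E\,n^{2j}\le(1+n^22^{-b})^n\le e .$$

*Patching.* Every cycle of the rewiring contains a junction. For $i=1,\dots,k$, check whether $J_{i-1}$ and $J_i$ lie on different cycles. If they do, strand $i$ is not stiff, so apply one of its free switches. This merges the two cycles.

The switches use disjoint arcs, and cycles only ever merge. We therefore finish with a tour that costs no more than the cheapest rewiring. The operator covers $\phi$, and Lemma 1 gives the probability bound. Wald's identity gives the expected time under repetition. ∎

## 7 Conclusion

For bounded-degree Boolean problems and for the TSP, local descent is beneficial on every instance once the target is rare enough. No condition on cost probabilities, neighbourhood weights or local optima is needed.

For Boolean problems we have determined the worst-case exponent exactly. For random 2-opt we have determined the worst-case gain, $e^{\Theta(n)}$, for targets with $blind(t)\ge n^{n/15}$. The TSP bounds are asymptotic, and their constants are too weak to predict behaviour on small instances.

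For less rare targets, Theorem 8 gives a smaller gain than Theorem 7. We have not proven the bound $p^{1-c/\ln n}$ for uniformly random 2-opt in that range. Doing so by our method would require an analysis of proposals whose ladders overlap.

## Appendix: Proof of Lemmas

### A.1 Proof of Lemma 5 (Exchanges)

Put $D_i=\ln(n-i+1)-H(x_i^*\mid x^*_{<i})$. These terms are nonnegative and sum to $L$. Let $h=\lfloor n/2\rfloor-1$.

*The early positions carry a fixed share of $L$.* Let $\delta=\sum_{i>n-h}D_i$. For an interval $W$ of $h$ positions, write $p_W(x)$ for the probability that a uniform rearrangement of $x$ within $W$ lies in $A$. Since $A$ is invariant under rotation, $\delta=\mathbb E[-\ln p_W(x^*)]$ for every such interval.

Take two disjoint, nonadjacent intervals $W_1,W_2$. For a uniform tour, condition on the set of cities in each interval and on the cities at all other positions. The cost is then a constant plus independent contributions $f_1$ and $f_2$ from the two intervals.

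Let $U_a$ be the conditional distribution function of $f_a$, evaluated at $f_a$. The $U_a$ are conditionally independent and satisfy $\Pr(U_a\le u)\le u$. Hence $\mathbb E(U_1U_2)^{-2/3}\le9$.

On $A$ we have $p_{W_a}\ge U_a$, since a rearrangement that costs no more stays in $A$. Jensen's inequality gives
$$2\delta\le\mathbb E[-\ln(U_1U_2)\mid A]\le\tfrac32\ln(9/p).$$
Therefore
$$\sum_{i\le n-h}D_i\ge L/4-2.\tag{5}$$

*The contribution of one pair.* For fixed $M$,
$$L-D(\phi_M)=|M|\ln2-H(x^*\mid\phi_M(x^*)).$$
Starting from $\phi_M(x^*)$, reveal the order within each pair, taking the pairs in order of their smaller position. On reaching $\{i,j\}$ with $i<j$, we already know $x^*_{<i}$ and $\{x_i^*,x_j^*\}$. So
$$L-D(\phi_M)\ge\sum_{\{i,j\}\in M}K_{ij},\qquad K_{ij}=\ln2-H\big(x_i^*\mid x^*_{<i},\{x_i^*,x_j^*\}\big)\ge0 .$$

Write $d^2(\pi,\pi')=\sum_y(\sqrt{\pi(y)}-\sqrt{\pi'(y)})^2$. This is convex and does not increase on taking marginals. By Pinsker's inequality, a coin of bias $a$ has entropy at most $\ln2-\frac12(\sqrt a-\sqrt{1-a})^2$.

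Thus $K_{ij}$ is at least a quarter of the expected $d^2$ between the conditional laws of $(x_i^*,x_j^*)$ and $(x_j^*,x_i^*)$ given $x^*_{<i}$. Writing $\pi_j$ for the conditional law of $x_j^*$ given $x^*_{<i}$, we obtain
$$K_{ij}\ge\tfrac14\,\mathbb E\,d^2(\pi_i,\pi_j).$$

*Averaging over partners.* The average of $\pi_j$ over $j\ge i$ is the uniform law $u$ on the remaining cities. By convexity,
$$\sum_{j\ge i}d^2(\pi_i,\pi_j)\ge(n-i+1)\,d^2(\pi_i,u).$$
Partners within cyclic distance 4 of $i$ contribute at most 16 to the left side.

For $0\le y\le n$ we have $y\ln y-y+1\le C\ln n\,(\sqrt y-1)^2$. Since $\pi_i/u\le n$, this gives $D_i\le C\ln n\cdot\mathbb E\,d^2(\pi_i,u)$.

Now average over $M$, keeping only $i\le n-h$, for which $n-i+1\ge n/3$. By (5),
$$L-\mathbb ED(\phi_M)\ge\frac\theta{4n}\Big(\frac n3\cdot\frac{L/4-2}{C\ln n}-16n\Big).$$
For $L\ge\ln^2n$ and large $n$, this is at least $c\theta L/\ln n$. ∎

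### A.2 Proof of Lemma 6 (Ladders)

Each link has two states, and the cost is a constant plus the weights of the four links. Exchanging $a_k$ with $b_k$ crosses links $k$ and $k+1$. So the eight tours correspond to the eight state vectors of one parity.

If $\mathbf 1_A$ is constant on these tours, both sides of the lemma vanish. Suppose it is not. As $\beta=1$ on at most half of them, $\mathbb E[\mathbf 1_A\beta]\le\frac12$.

The left side equals $\frac1{12}\sum_{k<l}\mathbb E[\mathbf 1_A(\sigma^k+\sigma^l)]$. For fixed $k<l$, crossing both links pairs each tour $y$ with another tour $y'$ and negates both signs. This pair contributes
$$\tfrac1{96}\big(\mathbf 1_A(y)-\mathbf 1_A(y')\big)\big(\sigma^k(y)+\sigma^l(y)\big).$$
The contribution is nonnegative, because $\sigma^k(y)+\sigma^l(y)>0$ implies $f(y')>f(y)$.

Call the cheaper state of each link *low* and the other *high*, breaking ties arbitrarily. Join two of the eight tours if one is obtained from the other by raising two links from low to high. This graph is connected: it is the inclusion graph on the even subsets, or on the odd subsets, of a four-element set, joining sets whose sizes differ by two.

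Some edge therefore joins $y\in A$ to $y'\notin A$. The cost rises along it, so both links are raised and at least one rises strictly. This pair contributes at least $\frac1{96}\ge\frac1{48}\mathbb E[\mathbf 1_A\beta]$. ∎

### A.3 Proof of Lemma 10 (Residues)

By the Chinese remainder theorem, the colourings $\chi_{m_j}$ together determine $\chi_Q$. The class sizes of $\chi_Q$ differ by at most one. The number of its possible values is thus the largest multinomial coefficient for $n$ objects and $Q$ classes, which is at least $Q^n/(n+1)^Q$.

A uniform tour makes these values equally likely, and $D(\chi_Q)\le L$. Hence
$$\sum_jH(\chi_{m_j}(x^*))\ge H(\chi_Q(x^*))\ge n\ln Q-Q\ln(n+1)-L .$$
Likewise $\chi_{m_j}$ is uniform on at most $m_j^n$ values, so $D(\chi_{m_j})\le n\ln m_j-H(\chi_{m_j}(x^*))$. Summing over $j$ proves the lemma. ∎
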